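\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}}

\title{A short consistency proof for $k$-means clustering of extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical $k$-means clustering summarizes the dependence among multivariate extremes by a few directions. Jan{\ss}en and Wan showed that these directions are estimated consistently, in probability or almost surely, whenever the spectral measure is and its optimal cluster centers are unique. In this note we give a simpler proof of their theorem under the same assumptions. It is a reduced form of Wald's covering argument: if the estimated centers are far from the true ones, then one of finitely many fixed continuous functions has an integral of the wrong sign. Both modes of convergence follow at once. The proof needs no uniform convergence of the clustering criterion, no continuity of the criterion and no subsequences.
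\end{abstract}

\section{Introduction}\label{Sec:intro}

The largest observations in a multivariate data set often point in only a few directions, and finding these directions is a natural first step towards understanding how extreme events occur. Extreme value theory describes their distribution by the spectral measure, a probability measure on the nonnegative part of the unit sphere. One can therefore search for typical directions by clustering an estimate of this measure.

Spherical $k$-means was used in this context by \cite{Chautru15}. Its theoretical justification is Theorem~3.1 of \cite{JanssenWan20}, by which the cluster centers inherit weak or strong consistency from the estimator of the spectral measure. The theorem allows any such estimator and any continuous dissimilarity. For this reason it could be applied by \cite{FomichovIvanovs23} to a different cost function and by \cite{Dengetal24} to the estimation of discrete spectral measures.

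There are two established ways of proving consistency of $k$-means. The first goes back to \cite{Pollard81,Pollard82} and is the one taken by Jan{\ss}en and Wan. It shows that the clustering criterion converges uniformly and that its minimum is well separated. The second identifies the limits of convergent subsequences of minimizers, either by $\Gamma$-convergence, see \cite{Thorpeetal15}, or by joint continuity of the criterion in the centers and the measure, see \cite{Jaffe22} and \cite{Groismanetal26}. Outside of clustering, \cite{Wald49} proved consistency of the maximum likelihood estimator by covering the parameters far from the true one with finitely many neighborhoods and ruling out each of them, see also \cite{vanderVaart98}, Theorem~5.14. This is the work closest to ours, and the covering idea below is Wald's. The use of finitely many one-sided bounds for the $k$-means loss is also classical, see \cite{Pollard84}, Section~II.2.

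The purpose of this note is to prove the theorem of Jan{\ss}en and Wan directly from the definitions. Wald chooses a neighborhood and then constructs a test function from it. We reverse this order and let each continuous test function define the open set of centers which it rules out. The test functions then satisfy the hypothesis of the theorem by definition, and the covering property follows by subtracting a constant from the loss. What remains is one finite subcover and one chain of inequalities.

Section~\ref{Sec:background} fixes the notation and contains no auxiliary results. Section~\ref{Sec:main} gives the theorem and its proof, followed by a comparison with the earlier arguments. In Section~\ref{Sec:max-linear} we write down explicit test functions for max-linear models.

\section{Background}\label{Sec:background}

\subsection{Multivariate extreme value theory}

Fix a norm $\|\cdot\|$ on $\mathbb{R}^d$ and write
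\[
\Sp=\mathbb{S}^{d-1}_+=\{x\in[0,\infty)^d:\|x\|=1\}.
\]
Let $(X_1,\dots,X_d)$ have continuous marginal distribution functions $F_1,\dots,F_d$, and let $Y$ be the vector with components $1/(1-F_i(X_i))$. If the conditional law of $Y/\|Y\|$ given $\|Y\|>u$ has a weak limit $S$ as $u\to\infty$, then $S$ is called the \emph{spectral measure}. This explains our interest in probability measures on $\Sp$, but the origin of $S$ plays no role below. What matters is that $\Sp$ is compact.

\subsection{$k$-means and spherical $k$-means}

Fix $k\in\mathbb{N}$ and a dissimilarity $d(\cdot,\cdot):\Sp\times\Sp\to[0,\infty)$. It need not be symmetric or satisfy a triangle inequality. The spherical $k$-means method of \cite{DhillonModha01} corresponds to
\[
d_\varphi(x,a)=1-\frac{\langle x,a\rangle}{\|x\|_2\|a\|_2}.
\]
By a \emph{set of centers} we mean a nonempty set $A\subset\Sp$ with at most $k$ elements. Its loss at $x\in\Sp$ and its average loss under a Borel probability measure $Q$ on $\Sp$ are
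\[
d(x,A)=\min_{a\in A}d(x,a),\qquad W(A,Q)=\int d(x,A)\,Q(dx).
\]
We call $A$ \emph{optimal for} $Q$ if it minimizes $W(\cdot,Q)$ over all sets of centers. Two sets of centers are compared in the Hausdorff distance
\[
d_H(A,B)=\max\Big\{\max_{a\in A}\min_{b\in B}\|a-b\|,\ \max_{b\in B}\min_{a\in A}\|a-b\|\Big\}.
\]

\section{The main result}\label{Sec:main}

In the following statement one should think of $S$ as the spectral measure and of $S_n$ as an arbitrary estimator of it.

\begin{theorem}[\citealp{JanssenWan20}, Theorem 3.1]\label{Th:main}
Let $d:\Sp\times\Sp\to[0,\infty)$ be continuous and $k\in\mathbb{N}$. Let $S$ be a Borel probability measure on $\Sp$ with exactly one optimal set $A_k$. Let $S_1,S_2,\dots$ be random Borel probability measures on $\Sp$, defined on one probability space, and let $A_k^n$ be a random set which is optimal for $S_n$.
\begin{itemize}
\item[a)] If $\int f\,dS_n\to\int f\,dS$ in probability for each continuous $f:\Sp\to\mathbb{R}$, then $d_H(A_k^n,A_k)\to0$ in probability.
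\item[b)] If $\int f\,dS_n\to\int f\,dS$ almost surely for each continuous $f:\Sp\to\mathbb{R}$, then $d_H(A_k^n,A_k)\to0$ almost surely.
\end{itemize}
\end{theorem}

\begin{remark}\label{Rem:main}
The set $A_k^n$ need not be unique, and the null set in b) may depend on $f$. The conclusion also gives convergence of the individual centers after relabeling. Indeed, unless $\Sp$ is a single point, uniqueness forces $|A_k|=k$, because an additional center cannot increase $W$. For small $\varepsilon$ the open $\varepsilon$-balls around the points of $A_k$ are disjoint, and then $d_H(A,A_k)<\varepsilon$ holds exactly when $A$ has one point in each ball.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Th:main}]
We list sets of centers as $k$-tuples, with repetitions allowed, so that $A$ ranges over the compact space $\Sp^k$. The functions $(x,A)\mapsto d(x,A)$ and $A\mapsto d_H(A,A_k)$ are continuous, being built from continuous functions by finite minima and maxima.

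For every continuous $f:\Sp\to\mathbb{R}$ with $\int f\,dS>W(A_k,S)$, put
\[
U_f=\{A\in\Sp^k: d(x,A)>f(x)\text{ for all }x\in\Sp\}.
\]
This set is open, since its complement is the projection of the compact set $\{(x,A):d(x,A)\le f(x)\}$.

Fix $\varepsilon>0$. The sets $U_f$ cover the compact set $\{A:d_H(A,A_k)\ge\varepsilon\}$. Indeed, for such an $A$ uniqueness allows us to choose $0<\delta<W(A,S)-W(A_k,S)$, and then $f=d(\cdot,A)-\delta$ will do. Take a finite subcover $U_{f_1},\dots,U_{f_m}$; it is not random and does not depend on $n$.

If $A_k^n\in U_{f_i}$, then $\int f_i\,dS_n\le W(A_k^n,S_n)\le W(A_k,S_n)$ by optimality of $A_k^n$. Hence
\begin{equation}\label{Eq:inclusion}
\big\{d_H(A_k^n,A_k)\ge\varepsilon\big\}\subset\bigcup_{i=1}^m\Big\{\int\big(f_i(x)-d(x,A_k)\big)\,S_n(dx)\le0\Big\}.
\end{equation}
By hypothesis, the $i$-th integral converges to $\int f_i\,dS-W(A_k,S)>0$. In case a) the probability of the right-hand side therefore tends to $0$. In case b) the right-hand side almost surely occurs for only finitely many $n$. Taking $\varepsilon=1,1/2,1/3,\dots$ proves both claims.
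\end{proof}

To make the gain precise, we list the steps by which the three arguments from Section~\ref{Sec:intro} reach Theorem~\ref{Th:main}. The second and third were given in other settings and have to be adapted to this one.
\begin{enumerate}
\item Jan{\ss}en and Wan approximate all losses $d(\cdot,A)$ by a finite net and derive $\sup_A|W(A,S_n)-W(A,S)|\to0$. From this they obtain convergence of the optimal values. A further compactness argument shows that nearly optimal sets are close to $A_k$. Above, a finite subcover takes the place of the net, and the other three steps disappear.
\item The sequential argument first proves that $W$ is jointly continuous, or proves the corresponding $\liminf$ inequality. It then extracts convergent subsequences of minimizers, which settles the case of nonrandom $S_n$. Part b) requires in addition a countable dense family of test functions, because the null set depends on $f$. Part a) requires a metric for weak convergence or a further extraction of almost surely convergent subsequences. None of these steps is needed for \eqref{Eq:inclusion}, which holds at every sample point and involves only finitely many functions.
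\item Wald's argument forms the envelopes $\inf_{A\in V}d(\cdot,A)$ over shrinking neighborhoods $V$ and passes to the limit under the integral to find a $V$ that is small enough. Here one would also have to show that the envelopes are continuous in $x$, so that the hypothesis applies to them. We keep his finite subcover, but need neither the envelopes nor these two verifications.
\end{enumerate}

Uniform convergence and continuity of $W$ are not used implicitly either. The following variant, which is not needed for Theorem~\ref{Th:main}, shows that the argument still works when both are false. That semicontinuity is the relevant property is familiar from Wald's method and from \cite{Thorpeetal15}.

\begin{proposition}\label{Prop:lsc}
Theorem~\ref{Th:main} remains true for a bounded lower semicontinuous dissimilarity, provided that also $W(A_k,S_n)\to W(A_k,S)$, in probability in case a) and almost surely in case b).
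\end{proposition}

\begin{proof}
Continuity of the dissimilarity was used in three places. First, the set $\{(x,A):d(x,A)\le f(x)\}$ is still closed, because $(x,A)\mapsto d(x,A)$ is lower semicontinuous. So $U_f$ is open. Second, let $W(A,S)>W(A_k,S)$. By lower semicontinuity, Baire's Lipschitz approximations
\[
h_j(x)=\inf_{y\in\Sp}\big(d(y,A)+j\|x-y\|\big),\qquad j\in\mathbb{N},
\]
increase to $d(x,A)$. By monotone convergence, $f=h_j-1/j$ satisfies $\int f\,dS>W(A_k,S)$ for large $j$, and $A\in U_f$. Thus \eqref{Eq:inclusion} holds as before. Third, the integrals in \eqref{Eq:inclusion} converge to the same positive limits by the additional assumption.
\end{proof}

For an example, take $k=1$, with $d(x,a)=1$ for $x\ne a$ and $d(x,x)=0$. Choose distinct points $s,t\in\Sp$ and a sequence $t_n\to t$ in $\Sp\setminus\{s,t\}$, and let
\[
S=\tfrac23\delta_s+\tfrac13\delta_t,\qquad S_n=\tfrac23\delta_s+\tfrac13\delta_{t_n},
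\]
where $\delta_x$ is the unit mass at $x$. The unique optimal set for $S$ is $\{s\}$, and $W(\{s\},S_n)=W(\{s\},S)=1/3$, so the proposition applies. However, $W(\{t\},S_n)=1$ for all $n$ while $W(\{t\},S)=2/3$. The criterion does not even converge pointwise.

\section{Application to max-linear models}\label{Sec:max-linear}

An important use of Theorem~\ref{Th:main} is the estimation of max-linear models, whose spectral measures have the form $S=\sum_{i=1}^kp_i\delta_{s_i}$ with distinct atoms $s_i$ and weights $p_i>0$, see \cite{JanssenWan20}, Section~4. In this case \eqref{Eq:inclusion} holds with one explicit test function for each atom. A related estimate for finite samples is Lemma~2 of \cite{Dengetal24}.

Let $k\ge2$, and suppose that the dissimilarity is continuous and vanishes exactly on the diagonal, as $d_\varphi$ does. Then $A_k=\{s_1,\dots,s_k\}$ is the only set of centers with $W(A,S)=0$, so it is the unique optimal set. For $0<\varepsilon\le\frac12\min_{i\ne j}\|s_i-s_j\|$ put
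\[
C_i=\{a\in\Sp:\|a-s_i\|\ge\varepsilon\},\qquad f_i(x)=\min_{a\in C_i}d(x,a),\qquad i=1,\dots,k.
\]
Each $C_i$ is compact and nonempty and does not contain $s_i$. Hence $f_i$ is continuous and
\[
\int f_i\,dS\ge p_if_i(s_i)>0=W(A_k,S).
\]
If $d_H(A,A_k)\ge\varepsilon$, then by Remark~\ref{Rem:main} the set $A$ misses the open $\varepsilon$-ball around some $s_i$. This means that $A\subset C_i$, and so $d(\cdot,A)\ge f_i$. For $A=A_k^n$ we obtain $\int f_i\,dS_n\le W(A_k^n,S_n)\le W(A_k,S_n)$, which is \eqref{Eq:inclusion} with $m=k$.

\end{document}
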